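# Classification under Worst-case Data Contamination with Application to Gaussian Kernel Classifiers

Claude

*Autonomous unpublished manuscript*

**Abstract.** This work concerns the loss in classification accuracy when a fraction $\epsilon$ of the training data comes from an unknown source. Yan, Gong, Chen and Zhong showed that a universally consistent classifier asymptotically loses at most $\epsilon/(1-\epsilon)$ under each fixed contaminating distribution. We ask what is lost when the worst contaminating distribution is taken at each sample size, and we answer the question for three Gaussian kernel classifiers. For the support vector machine, the sharp bound doubles. For the squared and logistic losses, we determine the loss up to absolute constants for every data distribution with continuous class densities. With one feature it is of order $\epsilon$. With two or more features it is of order $\epsilon^{2/3}$ for two Gaussian classes with a common covariance, and it can be of order $\sqrt\epsilon$. The contamination that causes this needs no outliers. It is built from a Besicovitch set.

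## 1 Introduction

Consider a land-cover classifier trained on a mis-registered remote sensing image. Some pixels carry the wrong label or the wrong features. The analyst may know roughly how many, but not how they are distributed. Yan, Gong, Chen and Zhong [16] describe this situation by the model
$$\tilde G=(1-\epsilon)G+\epsilon H, \tag{1}$$
where the training sample is drawn from $\tilde G$, the test data are drawn from $G$, and $H$ is arbitrary. They show that the error rate of a universally consistent classifier exceeds the Bayes risk by at most $\epsilon/(1-\epsilon)$, plus a remainder that vanishes as the sample size $n$ grows. By this measure, all universally consistent classifiers are equally robust.

The remainder, however, depends on $H$. The analyst has one sample size and an unknown $H$, and so needs a bound that holds for all $H$ at once. This leads to our question: *How much accuracy does a consistent classifier lose if the worst case over $H$ is taken before the sample size tends to infinity? Are the usual classifiers still equally robust?*

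We answer this for Gaussian kernel classifiers with polynomially decreasing bandwidth and regularization. Our main contribution concerns least squares and logistic regression. Write $m(x)=\mathbb E(Y\mid X=x)$ for labels $Y=\pm1$. A fixed contamination can reverse the decision on a region where the integral of $|m|$ is about $\epsilon$. We show that, with at least two features, a contamination adapted to $n$ can reverse it on a region where the integral of $m^2$ is about $\epsilon$, and on no larger region. With one feature this effect does not occur. We also show that the support vector machine (SVM) keeps a bound linear in $\epsilon$ in every dimension, with sharp value $2\epsilon/(1-\epsilon)$ for $\epsilon\le1/9$.

The reason for the main result is geometric. A Gaussian kernel classifier fits the frequencies inside a ball and ignores those outside. In dimension two or more, Fefferman [7] showed that this operation can move energy from a very small set to a large one.

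Section 2 states and proves the bounds. Section 3 compares them with earlier work, Section 4 evaluates them on examples, and Section 5 concludes.

## 2 Classification under worst-case data contamination

### 2.1 Kernel classifiers in the statistical learning framework

Let $G$ be a distribution on $\mathbb R^p\times\{-1,1\}$. Put $\operatorname{sign}t=1$ for $t>0$ and $-1$ otherwise, and let $s=\operatorname{sign}m$. The risk $R(f)=G(Y\ne\operatorname{sign}f(X))$ and the Bayes risk $R^*$ satisfy
$$R(f)-R^*=\mathbb E\big[|m|\,I_{\{\operatorname{sign}f\ne s\}}\big].$$

Let $\|\cdot\|$ be the norm of the reproducing kernel Hilbert space of $k(x-x')$, where $k(x)=\exp(-|x|^2/(4\sigma^2))$. Throughout,
$$\sigma=n^{-a},\qquad \lambda=n^{-b},\qquad 0<ap<b<1 .$$
For a distribution $P$, let $f_P$ minimize $\lambda\|f\|^2+\mathbb E_P\,\phi(Yf(X))$. We consider the *hinge loss* $\phi(t)=(1-t)_+$ and two *smooth losses*: the squared loss $\frac12(1-t)^2$ and the logistic loss $\log(1+e^{-2t})$. Comparison with $f=0$ gives
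$$\lambda\|f_P\|^2+\mathbb E_P\,\phi(Yf_P)\le\phi(0)\le1,\qquad\|f_P\|_\infty\le\lambda^{-1/2}. \tag{2}$$
The learned classifier is $\tilde f_n=f_{\hat P_n}$, where $\hat P_n$ is the empirical distribution of $n$ independent draws from $\tilde G$.

**Definition.** The *worst-case loss in accuracy* is
$$\Delta_n(G,\epsilon)=\sup_H\ \mathbf E\,R(\tilde f_n)-R^*,$$
where $\mathbf E$ is expectation over the training sample.

**Definition.** $G$ is *regular* if there is an open set $\Omega$ of probability one on which $X$ has a positive continuous density $\rho$ and $m$ is continuous.

**Definition.** The *contamination modulus* of $G$ is
$$\Lambda_G(\epsilon)=\sup\big\{\mathbb E[|m|\psi]:\ 0\le\psi(x)\le1,\ \mathbb E[m^2\psi]\le\epsilon\big\}.$$
It is concave and nondecreasing, and $\Lambda_G(\epsilon)\le\sqrt\epsilon$ by the Cauchy–Schwarz inequality.

**Notation.** We take $0<\epsilon\le1/2$ and write $\kappa=\epsilon/(1-\epsilon)$. Expectations $\mathbb E$ involving $(X,Y)$ are under $G$ unless a subscript says otherwise, and $G(J)$ means $G(X\in J)$. The letter $C$ denotes absolute constants. Terms $o(1)$ tend to zero as $n\to\infty$, uniformly in $H$. We write $\mathcal C_0$ for the continuous functions vanishing at infinity, and $\mathcal B$ for its dense subspace of functions whose Fourier transform is smooth and compactly supported.

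### 2.2 The loss of classification accuracy for smooth losses

**Theorem 1.** *There are absolute constants $c,C>0$ such that, for either smooth loss and every regular $G$, the following hold.*

*a) If $p\ge2$, then*
$$c\,\Lambda_G(\epsilon)\le\liminf_n\Delta_n(G,\epsilon)\le\limsup_n\Delta_n(G,\epsilon)\le C\,\Lambda_G(\epsilon).$$

*b) If $p=1$, the same inequalities hold with $\min(\epsilon,\mathbb E|m|)$ in place of $\Lambda_G(\epsilon)$.*

**Remark.**

1. The upper bound in a) holds for all $G$ and $p$. Its proof also applies to $\epsilon=0$, so these classifiers are universally consistent in mean.
2. If $\tilde R$ denotes risk under $\tilde G$, then $(1-\epsilon)(R(f)-R^*)\le\tilde R(f)-\tilde R^*+\epsilon$. Hence the asymptotic loss is at most $\kappa$ for each fixed $H$, as in [16]. Theorem 1 concerns the opposite order of the supremum and the limit.
3. In the lower bounds, the contaminating features have a density with respect to the clean ones that is bounded uniformly in $n$.

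The proof uses three preparatory lemmas. The Fourier transform of the kernel is $\hat k(\xi)=(4\pi\sigma^2)^{p/2}e^{-\sigma^2|\xi|^2}$, and $\|f\|=\|Wf\|_{L^2}$, where $W$ is the Fourier multiplier $\hat k^{-1/2}$. Define $r_n>0$ by
$$\hat k(\xi)/\lambda=e^{\sigma^2(r_n^2-|\xi|^2)},\qquad\text{so that}\qquad\sigma^2r_n^2=(b-ap)\log n+O(1).$$

**Lemma 1.** *a) If $|\xi|<1$ and $g\in\mathcal B$, then $\lambda\|g(x)e^{ir_n\xi\cdot x}\|^2\to0$.*

*b) If $|\xi|>1$ and $g$ is smooth with compact support, then $\int f(x)g(x)e^{ir_n\xi\cdot x}dx\to0$ uniformly over $\lambda\|f\|^2\le1$.*

*Proof.* Fix $\varrho$ strictly between $|\xi|$ and $1$. In a), the Fourier transform is eventually supported in the ball of radius $\varrho r_n$, on which $\lambda/\hat k\to0$ uniformly.

In b), the squared modulus of the integral is at most $\int(\hat k(\zeta)/\lambda)\,|\hat g(\zeta-r_n\xi)|^2d\zeta$. For $|\zeta|>\varrho r_n$, the first factor tends to zero uniformly. For $|\zeta|\le\varrho r_n$, it is at most polynomial in $n$, while the second factor decays faster than any power of $n$. ∎

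For the smooth losses, $\partial_t\phi(yt)=\ell(t)-y$, where $\ell(t)=t$ for the squared loss and $\ell(t)=\tanh t$ for the logistic loss. Thus, for every $w$ in the Hilbert space,
$$2\lambda\langle f_P,w\rangle+\mathbb E_P[(\ell(f_P)-Y)\,w]=0. \tag{3}$$
By (2), $\mathbb E_P(\ell(f_P)-Y)^2\le4$.

We also use a standard consequence of symmetrization, contraction and the Rademacher bound for kernel classes [2]. If $\Psi(x,y,t)$ is 1-Lipschitz in $t$ and $|\Psi(x,y,0)|\le1$, then for a sample from any $P$,
$$\mathbf E\sup_{\lambda\|f\|^2\le1}\big|(\mathbb E_{\hat P_n}-\mathbb E_P)\Psi(X,Y,f(X))\big|\le C(n\lambda)^{-1/2}. \tag{4}$$

**Lemma 2.** *For a smooth loss, let $f=f_{\tilde G}$ and $D^\pm=\{s\,\ell(f)\le\pm|m|/2\}$. Then*
$$\mathbb E[|m|I_{D^-}]-o(1)\le\mathbf E\,R(\tilde f_n)-R^*\le\mathbb E[|m|I_{D^+}]+o(1).$$

*Proof.* Put $w=\tilde f_n-f$ and $Z=(\mathbb E_{\hat P_n}-\mathbb E_{\tilde G})[(\ell(f)-Y)k(\cdot-X)]$, so that $\mathbf E\|Z\|^2\le4/n$. Subtracting two instances of (3) gives
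$$2\lambda\|w\|^2+\mathbb E_{\hat P_n}[(\ell(\tilde f_n)-\ell(f))w]\le\|Z\|\|w\|.$$
Since $\ell$ is increasing and 1-Lipschitz, $\mathbb E_{\hat P_n}(\ell(\tilde f_n)-\ell(f))^2\le\|Z\|^2/(8\lambda)$. By (4) and $G\le2\tilde G$,
$$\mathbf E\,\mathbb E\min\{1,|\ell(\tilde f_n)-\ell(f)|\}=o(1).$$
Finally, $|\ell(\tilde f_n)-\ell(f)|\ge|m|/2$ at any point outside $D^+$ where $\operatorname{sign}\tilde f_n\ne s$, and at any point of $D^-$ where $\operatorname{sign}\tilde f_n=s$. ∎

The next lemma says that $f_P$ is nearly optimal in each region separately.

**Lemma 3.** *Let $\chi\ge0$ be a constant plus a function in $\mathcal C_0$. Let $g_n(x)=\operatorname{Re}\sum_jc_j(x)e^{ir_n\xi_j\cdot x}$ be a finite sum with fixed $c_j\in\mathcal C_0$ and $|\xi_j|<1$. For a smooth loss,*
$$\limsup_n\ \sup_P\ \mathbb E_P[\chi\,(\ell(f_P)-Y)(f_P-g_n)]\le0 .$$

*Proof.* Write $f=f_P$. We have $(\ell(t)-y)t\ge-1$, and (3) with $w=f$ gives $\mathbb E_P[(\ell(f)-Y)f]\le0$. Hence $\mathbb E_P|(\ell(f)-Y)f|\le2$. Also $\mathbb E_P|\ell(f)-Y|\le2$. By uniform approximation we may therefore assume that $c_j\in\mathcal B$, and that $\chi\ge0$ is a constant plus a function in $\mathcal B$.

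Split $f=f_1+f_2$, where $f_1$ carries the frequencies $|\xi|\le\sigma^{-3/2}$. Then
$$\|f_2\|_\infty^2\le\lambda^{-1}\int_{|\xi|>\sigma^{-3/2}}\hat k=o(1),$$
and (3) with $w=f_2$ gives $\lambda\|f_2\|^2=o(1)$.

The Fourier transform of $\chi$ is a finite measure with compact support. For $\zeta$ in this support and $|\xi|\le\sigma^{-3/2}$, the symbol of $W$ satisfies $W(\xi+\zeta)/W(\xi)=1+O(\sigma^{1/2})$. Young's inequality yields
$$\|W(\chi f_1)-\chi Wf_1\|_{L^2}=O(\sigma^{1/2})\|f_1\|.$$
So $\lambda\|\chi f_1\|^2=O(1)$ and, since $\chi\ge0$, also $\lambda\langle f_1,\chi f_1\rangle\ge-o(1)$. By Lemma 1a), $\lambda\|\chi g_n\|^2\to0$.

It follows that $w=\chi(f_1-g_n)$ satisfies $\lambda\langle f,w\rangle\ge-o(1)$. Insert this $w$ in (3) and use $\|f_2\|_\infty=o(1)$. All estimates are uniform in $P$. ∎

We record two consequences for $f=f_{\tilde G}$. Let $g\in\mathcal C_0$, with $|g|\le1$ in the case of the squared loss. Then $(y-\ell(t))(t-g)\le2(1+|g|)$ for all $y,t$. Applying this to the $H$ part of $\tilde G$ in Lemma 3 gives
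$$\mathbb E[\chi\,(\ell(f)-m)(f-g)]\le2\kappa\sup_x\chi(1+|g|)+o(1). \tag{5}$$
Also $\phi(-|t|)\ge2|t|$, so (2) gives
$$\mathbb E[|f|\,I_{\{|m|\le1/2\}}]\le4. \tag{6}$$

*Proof of the upper bound in Theorem 1a).* Let $\Phi_x(t)=\mathbb E[\phi(Yt)\mid X=x]$ and $e_g(x)=\Phi_x(g(x))-\inf\Phi_x$. Approximate the bounded function $\ell^{-1}((1-\delta)m)$ in $L^1(G)$, with $\delta$ small. This gives a function $g$ allowed in (5) for which both $\mathbb Ee_g$ and $G(m\ne0,\ sg<0.9|m|)$ are as small as we like.

Take $\chi=1/(1+|g|)$. By convexity, the integrand in (5) is at least $-e_g$ everywhere. On $D^+$ we have $sf\le\ell^{-1}(|m|/2)\le0.55|m|$. If in addition $sg\ge0.9|m|$, the integrand is at least
$$\frac{|m|}2\cdot\frac{|g|-0.55|m|}{1+|g|}\ge\frac{|m|}2\cdot\frac{0.35|m|}{1.9}\ge\frac{m^2}{11}.$$
Therefore
$$\mathbb E[m^2I_{D^+}]\le22\kappa+o(1). \tag{7}$$
Lemma 2 and the concavity of $\Lambda_G$ give $\limsup\Delta_n\le\Lambda_G(22\kappa)\le44\Lambda_G(\epsilon)$. ∎

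### 2.3 A contamination built from a Besicovitch set

The lower bound relies on the following lemma. It gives a low-frequency function $u$ of typical size $\tau$ that is cancelled, up to $\tau^2$ on average, by a high-frequency function $v$. A trigonometric polynomial here means a finite sum of exponentials $e^{i\xi\cdot x}$ with arbitrary real frequencies.

**Lemma 4.** *There are absolute constants $c_0\in(0,1)$ and $C_0\ge1$ with the following property. For each $\tau\in(0,1]$ there are real trigonometric polynomials $u,v$ on $\mathbb R^2$ and random variables $U,V$ such that:*

*a) all frequencies of $u$ have $|\xi|<1$, and all frequencies of $v$ have $|\xi|>1$;*

*b) for any $X$ with a density, $(u(rX),v(rX))\to(U,V)$ in distribution as $r\to\infty$;*

*c) $\mathbb E[(U^2+|U+V|)e^{2|U|}]\le C_0\tau^2$, and $\mathbb P(U>c_0\tau)=\mathbb P(U<-c_0\tau)\ge c_0$.*

**Remark.** Steps 1, 2 and 4 below adapt Fefferman's argument [7], using a standard family of lines (see Keich [12]). Step 3 uses analytic cut-off functions, familiar from the interpolation of Hardy spaces [13]. It supplies the exponential moment needed for the logistic loss.

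*Proof. Step 1: tubes.* Let $N=\lceil\tau^{-2}\rceil$. For $j\in\{0,1\}^N$ put
$$L_j(t)=\sum_{i=1}^Nj_i2^{-i}(t-i/N),\qquad\omega_j=(1,L_j').$$
Let $T_j$ and $T_j'$ be the parts of the strip $\{(t,z):|z-L_j(t)|<2^{-N-1}\}$ with $0\le t\le1$ and $2\le t\le3$, respectively. Each has area $2^{-N}$.

If $l/N\le t<(l+1)/N$ with $0\le l<N$, the terms of $L_j(t)$ with $i>l$ sum to a number in $[-2^{1-l}/N,0]$. The other terms take at most $2^l$ values. So the section of $\bigcup T_j$ at $t$ has length at most $2/N+2^{l-N}$, and $\bigcup T_j$ has area at most $3/N\le3\tau^2$.

For $2\le t\le3$, the factors $t-i/N$ decrease in $i$ and are at least 1. Distinct lines are then at least $2^{-N}$ apart, so the $T_j'$ are disjoint. All the tubes lie in $[0,3]\times[-2,4]$, which we regard as a subset of the torus $\mathbb T=(\mathbb R/8\mathbb Z)^2$.

*Step 2: functions with frequencies in a half-plane.* Fix a smooth $\beta:\mathbb R\to[0,1]$, supported in $(-\frac12,\frac12)$ and equal to 1 on $[-\frac14,\frac14]$. Let $\beta_j(t,z)=\beta(t-\frac12)\beta(2^N(z-L_j(t)))$. Let $a_j$ be the smooth function on $\mathbb T$ with Fourier coefficients $2i\min(\xi\cdot\omega_j,0)\hat\beta_j(\xi)$. Comparing coefficients shows that
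$$\operatorname{Re}a_j=\omega_j\cdot\nabla\beta_j,\qquad\operatorname{Im}a_j(x)=\frac1\pi\int_0^\infty\frac{\beta_j(x+h\omega_j)+\beta_j(x-h\omega_j)-2\beta_j(x)}{h^2}\,dh .$$
Thus $|\operatorname{Re}a_j|\le CI_{T_j}$, and Parseval's identity gives $\int|a_j|^2\le C2^{-N}$.

Take $x\in T_j'$ with $|z-L_j(t)|\le2^{-N-2}$. Then $\beta_j(x)=0$, while $\beta_j(x-h\omega_j)=1$ on an interval of length $\frac12$ inside $(0,3)$. Hence $|a_j(x)|\ge1/(18\pi)$.

Put $S=(\sum|a_j|^2)^{1/2}$ and $S_0=(\sum(\operatorname{Re}a_j)^2)^{1/2}$. We obtain
$$\int S^2\le C,\qquad\int S_0\le C\tau,\qquad S\ge\tfrac1{60}\ \text{ on a set of area }\tfrac12 .$$
The middle bound is the Cauchy–Schwarz inequality on $\bigcup T_j$.

*Step 3: cut-off.* Let $w=\frac12\log(1+\tau^2S^2)$, a smooth function. Let $w_j$ have Fourier coefficient $2\hat w(\xi)$, $\hat w(\xi)$ or $0$, according as $\xi\cdot\omega_j$ is negative, zero or positive. Then $\operatorname{Re}w_j=w$. Define
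$$A_j=\tau a_je^{-w_j},\qquad B_j=\tau\,\overline{a_je^{w_j}} .$$
The frequencies of $A_j$ satisfy $\xi\cdot\omega_j<0$, and those of $B_j$ satisfy $\xi\cdot\omega_j>0$. Since $\overline{w_j}=2w-w_j$,
$$A_j+B_j=\tau e^{-w_j}\big(2\operatorname{Re}a_j+\tau^2S^2\,\overline{a_j}\big).$$
In the Euclidean norm over $j$, this gives
$$|A|=\frac{\tau S}{\sqrt{1+\tau^2S^2}},\qquad|A+B|\le2\tau S_0+\tau^2S^2.$$
Replace $A_j,B_j$ by sufficiently long partial sums of their uniformly convergent Fourier series. For $Z$ uniform on $\mathbb T$ we then have
$$|A|\le1,\qquad\mathbb E\big[|A(Z)|^2+|A(Z)+B(Z)|\big]\le C\tau^2,\qquad\mathbb P\big(|A(Z)|>\tfrac{\tau}{100}\big)\ge\tfrac1{128}. \tag{8}$$

*Step 4: from half-planes to the disc.* Let $\eta_j=\omega_j/|\omega_j|$. For small $\gamma>0$ we have $|\eta_j+\gamma\xi|<1$ at each frequency $\xi$ of $A_j$, and $|\eta_j+\gamma\xi|>1$ at each frequency of $B_j$. Keeping these inequalities, perturb the $\eta_j$ so that they and the vectors $(\pi\gamma/4,0)$, $(0,\pi\gamma/4)$ are linearly independent over $\mathbb Q$. Then a) holds for
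$$u(x)=\operatorname{Re}\sum_je^{i\eta_j\cdot x}A_j(\gamma x),\qquad v(x)=\operatorname{Re}\sum_je^{i\eta_j\cdot x}B_j(\gamma x).$$

By the Riemann–Lebesgue lemma, $\gamma rX$ modulo 8 and the phases $e^{ir\eta_j\cdot X}$ converge jointly in distribution to independent uniform variables $Z$ and $\zeta_j$. So b) holds with $U=\operatorname{Re}\sum\zeta_jA_j(Z)$ and $V=\operatorname{Re}\sum\zeta_jB_j(Z)$.

Given $Z$, the variable $U$ is symmetric, and
$$\mathbb EU^2=\tfrac12|A|^2,\quad\mathbb EU^4\le\tfrac34|A|^4,\quad\mathbb E(U+V)^2=\tfrac12|A+B|^2,\quad\mathbb Ee^{4|U|}\le2e^8 .$$
The last bound is Hoeffding's lemma with $|A|\le1$. The conditional Cauchy–Schwarz inequality and (8) give the first part of c). The Paley–Zygmund inequality gives $\mathbb P(|U|\ge|A|/2\mid Z)\ge1/12$, which together with (8) gives the second part. ∎

*Proof of the lower bounds in Theorem 1.* If a measure $Q$ has mass at most $\kappa$, then $G+Q$, normalized to a probability measure, has the form (1). We specify $Q$ by a label at each point and a density with respect to the law of $X$.

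*Step 1: a fixed contamination.* Since $X$ has no atoms, there is a set $\mathcal A$ with $\mathbb E[|m|I_{\mathcal A}]=\min(\kappa/2,\mathbb E|m|)$. Give $Q$ the label $-s$ and the density $2|m|I_{\mathcal A}$. The excess risk of any $f$ under $\tilde G$ is at least $\frac12\mathbb E[|m|I_{\mathcal A}I_{\{\operatorname{sign}f=s\}}]$. Consistency under $\tilde G$ therefore gives
$$\liminf\Delta_n\ge\min(\kappa/2,\mathbb E|m|). \tag{9}$$
This is the lower bound in b). From now on $p\ge2$.

*Step 2: a contamination depending on $n$.* Put
$$\theta=\frac{c_0^3}{16C_0},\qquad m_0=\frac{c_0\theta}4,\qquad\Omega_0=\{x\in\Omega:0<|m|<m_0\},\qquad f^*=\ell^{-1}(m).$$
Let $\mathcal A$ be a finite union of disjoint closed cubes in $\Omega_0$, on each of which $|m|$ varies by a factor of at most 2.

For one such cube $J$, let $M=\max_J|m|$, so that $|f^*|\le2M$ on $J$. Take $u,v$ from Lemma 4 with $\tau=M/m_0$, as functions of the first two coordinates. Write $u_n(x)=u(r_nx)$ and $v_n(x)=v(r_nx)$. On $J$ define
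$$F_n=f^*+\theta u_n,\qquad\mu_n=\ell(F_n)-m+\theta\ell'(f^*)v_n,\qquad y_n=\operatorname{sign}\mu_n .$$
Let $Q_n$ vanish outside $\mathcal A$. On each cube, give it the label $y_n$ and the density
$$h_n=|\mu_n|\ \ \text{(squared loss)},\qquad h_n=\frac{|\mu_n|}{1-y_n\tanh F_n}\ \ \text{(logistic loss)}.$$

Taylor's formula gives $|\mu_n|\le\theta(u_n^2+|u_n+v_n|)$. Also $1-\tanh|F_n|\ge e^{-2|F_n|}\ge\frac12e^{-2|u_n|}$. By Lemma 4,
$$\limsup_n\mathbb E[h_nI_J]\le2\theta C_0\tau^2G(J)\le C_1\mathbb E[m^2I_J],\qquad C_1=8\theta C_0/m_0^2 .$$
So $Q_n$ has mass at most $\kappa$ for large $n$, provided that
$$C_1\mathbb E[m^2I_{\mathcal A}]<\epsilon. \tag{10}$$

*Step 3: the classifier follows $F_n$.* Assume (10), and let $f=f_{\tilde G}$ for this contamination. Let $0\le\chi\le1$ be continuous with support in the interior of $J$. On that support, $F_n$ agrees with a function $g_n$ allowed in Lemma 3. Hence
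$$\mathbb E\big[\chi\,\{\ell(f)-m+h_n(\ell(f)-y_n)\}\,(f-F_n)\big]\le o(1). \tag{11}$$
By the choice of $h_n$, the expression in braces equals
$$(1+h_n)(\ell(f)-\ell(F_n))-\theta\ell'(f^*)v_n+\Theta_n,$$
where $\Theta_n=0$ for the logistic loss and $\Theta_n=h_nF_n$ for the squared loss.

The term containing $v_n$ contributes $o(1)$ to (11). Indeed, $\mathbb E[\chi\ell'(f^*)v_nF_n]\to0$ by Lemma 4a) and the Riemann–Lebesgue lemma. To see that $\mathbb E[\chi\ell'(f^*)v_nf]\to0$, approximate $\chi\ell'(f^*)\rho$ uniformly by smooth functions supported in $J$ and apply Lemma 1b). The approximation error is controlled by (6), since $\rho$ is bounded below on $J$.

For the logistic loss, (11) now gives $\mathbb E[\chi(\ell(f)-\ell(F_n))(f-F_n)]\to0$. As $F_n$ is bounded uniformly in $n$, it follows that $\mathbb E[\chi I_{\{|f-F_n|>M\}}]\to0$.

For the squared loss, we have $h_n=\theta|u_n+v_n|$ and $|F_n|\le\theta e^{|u_n|}$. Using $|F_n||f-F_n|\le(f-F_n)^2+F_n^2/4$ in (11), we get
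$$\mathbb E[\chi(f-F_n)^2]\le\tfrac14\mathbb E[h_nF_n^2I_J]+o(1)\le\tfrac14\theta^3C_0\tau^2G(J)+o(1)=\tfrac14c_0M^2G(J)+o(1).$$

Letting $\chi$ increase to the indicator of the interior of $J$, we obtain for both losses
$$\limsup_nG\big(J\cap\{|f-F_n|>M\}\big)\le\tfrac14c_0G(J).$$

The sign $s$ is constant on $J$. By Lemma 4, the set $J\cap\{su_n<-c_0\tau\}$ has probability at least $c_0G(J)-o(1)$. On this set $sF_n\le2M-\theta c_0\tau=-2M$. Wherever also $|f-F_n|\le M$, we have $sf\le-M$, so the point belongs to $D^-$. Summing over the cubes and using Lemma 2,
$$\liminf\Delta_n\ge\tfrac38c_0\,\mathbb E[|m|I_{\mathcal A}]. \tag{12}$$

*Step 4: choice of $\mathcal A$.* Let $0\le\psi\le1$ satisfy $\mathbb E[m^2\psi]\le\epsilon$. The part of $\mathbb E[|m|\psi]$ coming from outside $\Omega_0$ is at most $\min(\epsilon/m_0,\mathbb E|m|)$. By (9), this is at most $C\liminf\Delta_n$.

For the other part, cover all but an arbitrarily small probability of $\Omega_0$ by finitely many small disjoint cubes as in Step 2. Shrink each cube $J$ until its probability is $\mathbb E[\psi I_J]/(2C_1)$. For the resulting union $\mathcal A$ and $i=1,2$, continuity makes $\mathbb E[|m|^iI_{\mathcal A}]$ as close as we like to $\mathbb E[|m|^i\psi I_{\Omega_0}]/(2C_1)$. Thus (10) holds, and (12) bounds this part by $C\liminf\Delta_n$ as well. Taking the supremum over $\psi$ completes the proof. ∎

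### 2.4 The case of a single feature

We use the Mikhlin–Hörmander theorem [8]. If a symbol $\mathfrak m$ on $\mathbb R$ satisfies $|\mathfrak m(\xi)|+|\xi\mathfrak m'(\xi)|\le1$, its multiplier operator $T$ satisfies the weak bound
$$\operatorname{Leb}\{|Tg|>t\}\le C\|g\|_{L^1}/t .$$
This bound is unchanged by translating or dilating the symbol. When $T$ is convolution with a Schwartz function, it extends to finite signed measures by mollification.

*Proof of the upper bound in Theorem 1b).* Trivially $\Delta_n\le\mathbb E|m|$. Let $f=f_{\tilde G}$ and $\Omega_1=\{x\in\Omega:0<|m|<\frac12\}$. By Lemma 2 and (7), it suffices to show that $\mathbb E[|m|I_{D^+\cap\Omega_1}]\le C\kappa+o(1)$.

Fix $0<\delta\le1/8$. Cover all but probability $\delta$ of $\Omega_1$ by finitely many disjoint closed intervals $J\subset\Omega_1$. For each $J$, let $M=\max_J|m|$, and let $t_J$ and $q$ be the midpoint values of $f^*=\ell^{-1}(m)$ and $\rho\ell'(f^*)$. Take the intervals so short that on $J$,
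$$|m|\ge M/2,\qquad|f^*-t_J|\le\delta M,\qquad|\rho\ell'(f^*)-q|\le\delta\rho .$$
In particular, $q/2\le\rho\le2q$ on $J$.

Define the signed measure $\nu(\cdot)=\mathbb E_H[(Y-\ell(f))I_{\{X\in\cdot\}}]$. Its total variation is at most $2+o(1)$. This is clear for the logistic loss. For the squared loss, Lemma 3 with $\chi=1$ and convexity give $\kappa\mathbb E_H\phi(Yf)\le2\kappa+\mathbb Ee_g+o(1)$ for every $g\in\mathcal C_0$ with $|g|\le1$. Hence $\mathbb E_H(Y-f)^2\le4+o(1)$.

Equation (3) says that $2\lambda f=(1-\epsilon)\,k*[\kappa\nu-\rho(\ell(f)-m)]$. Taking Fourier transforms, we get
$$qf=K*[\kappa\nu-\rho(\ell(f)-m)+qf],\qquad\hat K(\xi)=\Xi(\sigma\xi),\qquad\Xi(z)=\frac1{1+e^{z^2-z_n^2}},$$
where $z_n^2=\sigma^2r_n^2+\log((1-\epsilon)q/2)$ is of order $\log n$. Since $\int K=\Xi(0)\to1$,
$$q(f-t_J)=K*\nu_J+o(1),\qquad\nu_J=\kappa\nu+\{q(f-t_J)-\rho(\ell(f)-m)\}\,dx .$$

We need two properties of $K$.

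*First, $K$ is local.* For $j\ge1$ we have $|\Xi^{(j)}(z)|\le C_j(1+|z|)^je^{-|z^2-z_n^2|}$, so $|K(x)|\le C_j'\sigma^{j-1}z_n^{j+1}|x|^{-j}$. By (2), $\nu_J$ is a measure of bounded mass plus a function of size $O(\lambda^{-1/2})$. Taking $j$ large, we see that the part of $\nu_J$ outside $J$ contributes $o(1)$ to $K*\nu_J$, uniformly on compact subsets of the interior of $J$.

*Second, convolution with $K$ satisfies the weak bound with an absolute constant.* Fix a smooth $\beta$ with values in $[0,1]$, vanishing on $(-\infty,-\frac12]$, with $\beta(z)+\beta(-z)=1$. We have
$$|\Xi'(z)|\le2|z|e^{-|z^2-z_n^2|}\le\frac2{\big||z|-z_n\big|}.$$
So $\Xi(z)\beta(z/z_n)$ has derivative at most $C/|z-z_n|$ in absolute value. The Mikhlin–Hörmander theorem applies to this symbol and to its reflection, whose sum is $\Xi$.

On $D^+\cap J$ we have $|f-f^*|\ge|\ell(f)-m|\ge M/4$, and so $|f-t_J|\ge M/8$. The two properties of $K$ give
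$$\mathbb E[|m|I_{D^+\cap J}]\le2qM\operatorname{Leb}(D^+\cap J)\le C|\nu_J|(J)+o(1).$$

It remains to sum the masses. On $J$, the remainder $\ell(f)-m-\ell'(f^*)(f-f^*)$ vanishes for the squared loss. For the logistic loss its absolute value is at most $C\min\{|f-f^*|^2,|f-f^*|\}$, and hence at most $C(\ell(f)-m)(f-f^*)$. Therefore
$$|\nu_J|(J)\le\kappa|\nu|(J)+C\delta\,\mathbb E[(1+|f|)I_J]+C\,\mathbb E[(\ell(f)-m)(f-f^*)I_J].$$
Choose $0\le\chi\le1$ with compact support in $\Omega_1$ and equal to 1 on all the intervals. Choose $|g|\le1$ equal to $f^*$ on that support. Then (5) and (6) give $\sum_J|\nu_J|(J)\le C(\kappa+\delta)+o(1)$. Let $\delta\to0$. ∎

### 2.5 The loss of classification accuracy for SVM

**Theorem 2.** *For the hinge loss and every $G$,*
$$\limsup_n\Delta_n(G,\epsilon)\le\frac{2\epsilon}{1-\epsilon}.$$
*If $\epsilon\le1/9$, the supremum of the left side over $G$ equals the right side, in every dimension.*

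**Remark.** The upper bound is a short consequence of Zhang's comparison inequality [17]. The point of the theorem is that the factor 2, which is absent for fixed $H$, cannot be removed. The distributions that show this are singular.

*Proof.* By (2) and (4), any sequence $g_n$ with $\lambda\|g_n\|^2\to0$ satisfies
$$\mathbf E\,\mathbb E_{\tilde G}\,\phi(Y\tilde f_n)\le\mathbb E_{\tilde G}\,\phi(Yg_n)+o(1). \tag{13}$$
For the hinge loss, $\inf\Phi_x=\Phi_x(s)=1-|m|$, while $\Phi_x(t)\ge1$ if $st\le0$. Thus $R(f)-R^*\le\mathbb Ee_f$. Use (13) with a fixed $g\in\mathcal B$ such that $|g|\le1$ and $\mathbb Ee_g\le\delta$. Since $\phi\ge0$ and $\phi(Yg)\le2$, we get $\mathbf E\,\mathbb Ee_{\tilde f_n}\le\delta+2\kappa+o(1)$. This proves the upper bound.

For sharpness, let $\kappa\le1/8$. Fix $z\in(1,2)$ and let $m$ be a constant in $(0,2\kappa z)$, so that $m<1/2$. Consider
$$\Gamma(t_0,t_1)=\tfrac12\Phi(t_0)+\tfrac12\Phi(t_1)+\kappa\big(1+t_0+z(t_1-t_0)\big)_+ .$$
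At $t^*=(1,1-2/z)$, its subgradients are
$$\big(\tfrac12\alpha'-\kappa\alpha(z-1),\ \kappa\alpha z-\tfrac12m\big),\qquad0\le\alpha\le1,\quad-m\le\alpha'\le\tfrac{1-m}2 .$$
This vector vanishes for $\alpha=m/(2\kappa z)$ and $\alpha'=m(z-1)/z$, both interior to their ranges. Hence $\Gamma(t)-\Gamma(t^*)\ge c'|t-t^*|$ for some $c'>0$.

We work on the first coordinate axis. Choose $n_1<n_2<\cdots$ inductively, growing fast enough for the error terms below to vanish. Let $d_i$ be the value of $\sigma\lambda^{1/3}$ at $n=n_i$. Under $G$, let $X=\sum_id_iZ_i$ with independent fair bits $Z_i$, and let $\mathbb E(Y\mid X)=m$. At $n=n_i$, call the $2^{i-1}$ values of $\sum_{l<i}d_lZ_l$ *centers*. Let $H$ be uniform on the points $x_0+zd_i$, with $x_0$ a center, and have label $-1$.

If $\lambda\|f\|^2\le1$, the $j$th derivative of $f$ along the axis is $O(\sigma^{-j}\lambda^{-1/2})$ for $j=1,2$. So $f$ is affine up to $O(\lambda^{1/6})$ on each segment $[x_0,x_0+2d_i]$. If the later $n_l$ are large enough, the bits after the $i$th change $f(X)$ by $o(1)$. Uniformly over such $f$,
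$$\mathbb E_{\tilde G}\,\phi(Yf)=(1-\epsilon)\,2^{1-i}\sum_{x_0}\Gamma\big(f(x_0),f(x_0+d_i)\big)+o(1).$$

Now take
$$g_n(x)=\sum_{x_0}k(x-x_0)\Big(1-\frac{2(x-x_0)_1}{zd_i}\Big).$$
Since $\|x_1k(x)\|=\sqrt2\,\sigma$, we have $\lambda\|g_n\|^2\le C4^i\lambda^{1/3}=o(1)$. The centers are fixed before $n_i$ is chosen, so $(g_n(x_0),g_n(x_0+d_i))=t^*+o(1)$ at all of them.

By (13), the average distance from $(\tilde f_n(x_0),\tilde f_n(x_0+d_i))$ to $t^*$ tends to zero in mean. As $1-2/z<0$, the classifier is negative on the event $Z_i=1$ with probability tending to one. Thus $\limsup\Delta_n\ge m/2$, and $m/2$ can be taken arbitrarily close to $2\kappa$. ∎

## 3 Related work

In robust statistics, kernel methods have mostly been studied with $\lambda$ fixed. Christmann and Steinwart [6] bound the effect of contamination in the Hilbert space norm, with constants that diverge as $\lambda\to0$. Hable and Christmann [9] prove qualitative robustness for fixed $\lambda$ and show that it fails when $\lambda\to0$. These results do not determine the loss in classification accuracy. Cannings, Fan and Samworth [5] obtain rates for SVM under a fixed mechanism of label noise.

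Sollich and Williams [14] observed that Gaussian kernel regression acts approximately as a sharp low-pass filter. Lemma 1 is a form of that observation. Fefferman [7] proved that the filter given by a ball is bounded on $L^q$ only for $q=2$ in dimension at least two. We know of no earlier use of these two facts to study contamination.

In learning theory, the quantity $\epsilon/(1-\epsilon)$ goes back to the malicious noise lower bound of Kearns and Li [11]. Blanc [4] determines the optimal error for randomized hypotheses in this and related models. Those papers concern the best algorithm for a concept class. Convex losses for linear classifiers are studied in [3, 10, 15]. The result closest to ours in form is the following.

**Theorem 3** (Ji, Ahn, Awasthi, Kale and Karp [10]). *For $0<\mathrm{OPT}\le1/100$, there is a distribution on $\mathbb R^2\times\{-1,1\}$ on which some homogeneous linear classifier has error $\mathrm{OPT}$, while the minimizer of the logistic risk over such classifiers has error at least $\sqrt{\mathrm{OPT}}/(60\pi)$.*

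Theorem 1 differs from this and the other earlier bounds in three ways.

1. *The cause is different.* Theorem 3 concerns a restricted function class, and the effect disappears, up to logarithmic factors, for well-behaved Lipschitz densities [10]. Our classifiers are universally consistent, and the effect occurs when the clean classes are Gaussian.
2. *The scope is different.* Theorem 3 exhibits a bad distribution. Theorem 1 gives matching bounds for every regular distribution, and identifies the dimension at which the effect begins.
3. *The lower bound is for the trained classifier.* Comparison inequalities [1, 17] convert excess surrogate risk into excess error, and for the squared loss they readily give our upper bound $C\Lambda_G(\epsilon)$. They allow arbitrary decision functions and so give no lower bound for a particular algorithm. Theorem 1 shows that the kernel classifier attains this order when $p\ge2$ and in general does not when $p=1$.

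## 4 Examples

Throughout this section the loss is smooth and $p\ge2$. We write $\asymp$ for equality up to constant factors.

### 4.1 Uniform features

Let $X$ be uniform on the unit cube and $m\equiv\sqrt\epsilon$. Then $\Lambda_G(\epsilon)=\sqrt\epsilon$, which is the largest possible value. Hence
$$\sup_G\ \limsup_n\Delta_n(G,\epsilon)\asymp\sqrt\epsilon .$$

### 4.2 Margin conditions

Let $G$ be regular, with $G(0<|m|\le t)\asymp t^\alpha$ as $t\to0$ for some $\alpha>0$. Splitting at $|m|=t$ gives $\Lambda_G(\epsilon)\le\epsilon/t+O(t^{1+\alpha})$. The choice $\psi=I_{\{0<|m|\le t\}}$, with $t$ a small multiple of $\epsilon^{1/(2+\alpha)}$, gives a matching lower bound. So, as $\epsilon\to0$,
$$\limsup_n\Delta_n(G,\epsilon)\asymp\epsilon^{(1+\alpha)/(2+\alpha)} .$$

For a general regular $G$, the loss is $O(\epsilon)$ if and only if $G(0<|m|<t)=0$ for some $t>0$. Indeed, if this probability is zero, then $\Lambda_G(\epsilon)\le\epsilon/t$. If it is positive, a multiple of the indicator of this event gives $\Lambda_G(\epsilon)\ge\epsilon/t$ for small $\epsilon$.

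### 4.3 Gaussian mixture data

The simulations in [16] use two equally likely classes $\mathcal N(\pm\mu,\Sigma)$ in dimension 10. Here $m(x)=\tanh(\mu^T\Sigma^{-1}x)$, so $\alpha=1$. The asymptotic losses on these data are as follows.

| Loss function | $H$ fixed | Worst $H$ at each $n$ |
|---|---|---|
| Hinge | at most $\epsilon/(1-\epsilon)$ | at most $2\epsilon/(1-\epsilon)$ |
| Squared or logistic | at most $\epsilon/(1-\epsilon)$ | $\asymp\epsilon^{2/3}$ |

## 5 Conclusion and discussion

Universal consistency protects a classifier against each contaminating distribution separately, but the bound $\epsilon/(1-\epsilon)$ does not hold uniformly over them. Even for Gaussian mixture data, the remainder in the bound of [16] cannot be made independent of $H$. In the worst case, SVM loses at most a further factor of two. Least squares and logistic regression with the same kernel can lose a factor of order $\epsilon^{-1/2}$ as soon as there are two features.

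Our results have several limitations. They are asymptotic, and the Besicovitch construction uses a number of directions exponential in $\tau^{-2}$. We do not claim that it takes effect at practical sample sizes, or that mis-registration produces it. The lower bound in Theorem 1a) uses a shrinking bandwidth, and we have not treated a fixed bandwidth or data-dependent tuning. Two further questions remain open: the best constant for SVM over regular distributions, and the worst-case loss of AdaBoost with early stopping, the other universally consistent classifier considered in [16].
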